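# OPTIMAL STABILITY EXPONENTS AND NONUNIQUENESS FOR THE DEGENERATE p-LAPLACIAN WITH GRADIENT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variational inequality for the $p$-Laplacian, $p>2$, with the constraint $|\nabla u|\le\varphi$ is studied on the unit cube of $\mathbb R^l$, $l\ge2$. Its solution is known to be Hölder continuous with exponent $1/p$ in a uniformly positive bound $\varphi\in L^\infty$. For loads in $W^{-1,p'}$ this exponent is shown to be optimal, and the optimal exponent for dilations of the bound is shown to be $2/p$. Both lower bounds hold already for the mean value of the solution. Consequently, there are arbitrarily small loads for which the quasi-variational inequality with the bound $1+\kappa|\int u|$ has infinitely many solutions for every $\kappa>0$. If $l\ge3$, such loads exist in $L^q$ for each $1\le q<l-1$. For loads in $L^q$ with $q>l$, in contrast, the solution is Lipschitz continuous in the maximum norm with respect to constant bounds that stay away from zero, and uniqueness holds for small $\kappa$.

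**Key words.** quasi-variational inequality, gradient constraints, $p$-Laplacian, Hölder stability, nonuniqueness

**AMS subject classifications.** 35J92, 47J20, 49J40, 49K40

## 1. Introduction.

Quasi-variational inequalities (QVIs) with gradient constraints describe critical states in plasticity and superconductivity. They are commonly solved by freezing the bound, solving the resulting variational inequality (VI), and updating the bound. The success of this iteration depends on how the solution $S(f,\varphi)$ of the VI with load $f$ reacts to a change of the bound $\varphi$.

Hintermüller and Rautenberg [5] proved two results on this dependence. For the $p$-Laplacian with $p\ge2$ and bounds $\varphi_i\ge\nu>0$, their Lemma 4.1 gives

$$|S(f,\varphi_1)-S(f,\varphi_2)|_{W_0^{1,p}}\le C|\varphi_1-\varphi_2|_{L^\infty}^{1/p}.\tag{1.1}$$

Their Theorem B.1 concerns separated bounds $\Phi(u)=\lambda(u)\phi$. It states that $u\mapsto S(f,\Phi(u))$ is a contraction for small loads, provided the operator is homogeneous and uniformly monotone with an exponent not larger than two. This excludes the $p$-Laplacian with $p>2$. Nevertheless, they observed linear convergence in their Example 3, where $p=3$ and

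$$\Phi(u)=\nu+\kappa\Big|\int_\Omega u\,\mathrm dx\Big|.\tag{1.2}$$

They suggested in [5, section 7] that (1.1) may not be optimal and that Lipschitz continuity near a solution may hold under weaker hypotheses.

The contraction argument has since been adapted to other separated constraints [6, 9, 10], and (1.2) has been used again as a test problem [7]. The general estimate in the survey [9, Theorem 2] still has the exponent $1/p$ for $p>2$. On the negative side, projections onto general convex sets are only $1/2$-Hölder continuous with respect to the set [2]. Wachsmuth [12] gave an obstacle problem with non-Lipschitz dependence, as well as sharp smallness conditions for uniqueness with translated sets. These results concern Hilbert spaces. We know of no earlier lower bound matching (1.1) for $p>2$, nor of a counterexample for separated gradient bounds.

We prove the following on the unit cube of $\mathbb R^l$, $l\ge2$, for every $p>2$.

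1. For loads in $W^{-1,p'}$, the exponent $1/p$ in (1.1) is optimal. For dilations of the bound it improves to $2/p$, and no further. Neither exponent improves if only the mean value of the solution is observed (Proposition 3.1 and Theorem 6.1).
2. There are arbitrarily small loads in $W^{-1,p'}$ for which the QVI with (1.2) and $\nu=1$ has infinitely many solutions for every $\kappa>0$. For $l\ge3$ they can also be taken small in $L^q$, for any given $1\le q<l-1$. This includes $q=p'$, so [5, Theorem B.1] does not extend to any $p>2$ (Corollary 6.2).
3. For loads in $L^q$ with $q>l$ and constant bounds $\mu\ge\nu$, the map $\mu\mapsto S(f,\mu)$ is Lipschitz continuous into $L^\infty$. The iteration for (1.2) then converges linearly if $\kappa$ is small (Theorem 3.2 and Corollary 3.3).

The examples follow an electrical analogy. The linearized operator has conductivity of order $|\nabla u|^{p-2}$, so regions where $u$ is constant act as insulators. Where the constraint is active, a change of the bound acts as a small battery. We connect many such batteries in series along an insulated wire, which leads from the boundary to a conducting region of fixed volume.

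Section 2 fixes the setting, and section 3 contains the upper bounds. The batteries, which we call cells, are built in section 4 and connected in section 5. Section 6 contains the main result, and section 7 lists what remains open. A regularity lemma is proved in Appendix A.

**Notation.** We write $|\cdot|_X$ for the norm of $X$, $|E|$ for the Lebesgue measure of $E$, and $p'=p/(p-1)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $l$ and $p$.

## 2. Problem formulation.

Throughout, $l\ge2$, $p>2$, $\Omega=(0,1)^l$, and $W=W_0^{1,p}(\Omega)$ with $|v|_W=|\nabla v|_{L^p}$. Let $a(\xi)=|\xi|^{p-2}\xi$ and $(Au,v)=\int_\Omega a(\nabla u)\cdot\nabla v$. A *bound* is a function $\varphi\in L^\infty(\Omega)$ with positive essential infimum, and

$$K(\varphi)=\{v\in W:|\nabla v|\le\varphi\text{ a.e.}\}.$$

For $f\in W'$, let $S(f,\varphi)$ be the unique solution of

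$$u\in K(\varphi):\qquad (Au-f,v-u)\ge0\quad\forall v\in K(\varphi).\tag{2.1}$$

Its mean value is

$$I(f,\varphi)=\int_\Omega S(f,\varphi)\,\mathrm dx .$$

The QVI under consideration, with $\Phi$ given by (1.2), is

$$\text{find }u\in W\text{ such that }u=S(f,\Phi(u)).\tag{2.2}$$

The map $S$ is continuous in $(f,\varphi)$ by [5, Lemma 4.1]. It is odd in $f$, and $|S(f,\varphi)|_W\le|f|_{W'}^{1/(p-1)}$. We use the standard inequalities

$$\begin{aligned}(a(\xi+\xi')-a(\xi))\cdot\xi'&\ge c(|\xi|+|\xi'|)^{p-2}|\xi'|^2,\\ |a(\xi+\xi')-a(\xi)|&\le C(|\xi|+|\xi'|)^{p-2}|\xi'|.\end{aligned}\tag{2.3}$$

## 3. Upper bounds for dilated constraints.

The first estimate uses the homogeneity of $A$, as does the proof of [5, Theorem B.1].

**PROPOSITION 3.1.** *Let $f\in W'$, let $\varphi$ be a bound, and let $0<\mu_2\le\mu_1$. Then*

$$|S(f,\mu_1\varphi)-S(f,\mu_2\varphi)|_W\le C|f|_{W'}^{1/(p-1)}(1-\mu_2/\mu_1)^{2/p}.$$

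*Proof.* Put $u_i=S(f,\mu_i\varphi)$, $v_i=u_i/\mu_i\in K(\varphi)$, $y=v_1-v_2$, and $\varepsilon=1-\mu_2/\mu_1$. The two VIs give $(\mu_1^{p-1}Av_1-\mu_2^{p-1}Av_2,y)\le0$. With $E=\int(|\nabla v_2|+|\nabla y|)^{p-2}|\nabla y|^2$, it follows that

$$cE\le(Av_1-Av_2,y)\le(p-1)\varepsilon|(Av_2,y)|\le C\varepsilon|v_2|_W^{p/2}E^{1/2}.$$

Hence $|y|_W^p\le E\le C\varepsilon^2|v_2|_W^p$. Since $u_1-u_2=\varepsilon u_1+\mu_2y$, the claim follows. ∎

For more integrable loads we obtain a Lipschitz estimate. The last step of its proof is a local version of the level set argument in [11].

**THEOREM 3.2.** *Let $f\in L^q(\Omega)$ with $q>l$, and let $\nu>0$. There is a constant $L$, depending only on $l,p,q,\nu$, and an upper bound for $|f|_{L^q}$, such that*

$$|S(f,\mu_1)-S(f,\mu_2)|_{L^\infty}\le L|\mu_1-\mu_2|\qquad\text{for all constants }\mu_1,\mu_2\ge\nu .$$

*Proof.* In this proof, constants may depend on the same quantities as $L$. Let $\mu\ge\nu$, $u_1=S(f,\mu)$, and $u_2=S(f,(1+\varepsilon)\mu)$. It suffices to show that $|u_2-u_1|_{L^\infty}\le C\varepsilon$ for small $\varepsilon>0$, uniformly in $\mu$. By Lemma A.1, the $u_i$ are bounded in $C^{1,\alpha}(\bar\Omega)$. By Proposition 3.1 and interpolation, $|u_2-u_1|_{C^1}\to0$ uniformly as $\varepsilon\to0$.

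*Step 1: Test functions.* Choose $h>0$ such that $|\nabla u_1(x)-\nabla u_1(x')|\le\nu/4$ whenever $|x-x'|\le2h$. Let $Z=\{|\nabla u_1|\ge3\mu/4\}$ and $\chi=(1-\operatorname{dist}(\cdot,Z)/h)^+$, with $\chi=0$ if $Z$ is empty. Put

$$y=u_2-(1+\varepsilon\chi)u_1 .$$

Let $\Theta\in C^1(\mathbb R)$ satisfy $\Theta(0)=0$ and $0\le\Theta'\le1$. For small $\varepsilon$,

$$u_2-\Theta(y)\in K((1+\varepsilon)\mu),\qquad u_1+\frac{\Theta(y)}{1+\varepsilon}\in K(\mu).$$

Indeed, a.e. on $Z$ we have $\nabla y=\nabla u_2-(1+\varepsilon)\nabla u_1$, so both gradients are convex combinations of feasible vectors. Off $Z$ we have $|\nabla u_1|<3\mu/4$, while $\nabla y$ and $\nabla(u_2-u_1)$ are uniformly small. The two VIs now give

$$\int_\Omega\Theta'(y)F\le0,\qquad F:=(a(\nabla u_2)-a(\nabla u_1))\cdot\nabla y .$$

By the coarea formula, for a.e. $k$ we have $\nabla y\ne0$ at $\mathcal H^{l-1}$-a.e. point of $\{y=k\}$, and

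$$\int_{\{y=k\}}\frac F{|\nabla y|}\,\mathrm d\mathcal H^{l-1}\le0.\tag{3.1}$$

*Step 2: Localization.* Divide $\Omega$ into at most $C$ congruent cubes $Q$ of diameter at most $h$. If $Q$ does not meet $\operatorname{supp}\chi$, then $F\ge c|\nabla y|^p$ on $Q$. Otherwise $|\nabla u_1|\ge\nu/2$ on $Q$, and (2.3) gives $F\ge c|\nabla y|^2-C\varepsilon|\nabla y|$ there.

Let $P_Q(k)=\mathcal H^{l-1}(Q\cap\{y=k\})$. For a.e. $k\in(\min y,\max y)$, the level set has positive $\mathcal H^{l-1}$-measure and meets the faces of the cubes in a null set. By (3.1), some cube with $P_Q(k)>0$ makes a nonpositive contribution to the integral. This cube must be of the second kind, so that

$$P_Q(k)>0,\qquad\int_{Q\cap\{y=k\}}|\nabla y|\,\mathrm d\mathcal H^{l-1}\le C\varepsilon P_Q(k).\tag{3.2}$$

*Step 3: The measure of the range of $y$.* Let $B_Q$ be the set of levels satisfying (3.2), and let $V(k)=|Q\cap\{y>k\}|$. For a.e. $k\in B_Q$ we have $0<V(k)<|Q|$. The relative isoperimetric inequality, the Cauchy–Schwarz inequality with (3.2), and the coarea formula give

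$$c\min(V,|Q|-V)^{1-1/l}\le P_Q(k)\le C\varepsilon\int_{Q\cap\{y=k\}}\frac{\mathrm d\mathcal H^{l-1}}{|\nabla y|}\le-C\varepsilon V'(k).$$

Therefore

$$|B_Q|\le C\varepsilon\int_0^{|Q|}\min(s,|Q|-s)^{1/l-1}\,\mathrm ds\le C\varepsilon .$$

Summation over the cubes yields $\max y-\min y\le C\varepsilon$. As $y=0$ on $\partial\Omega$, the proof is complete. ∎

**COROLLARY 3.3.** *Let $f$ and $L$ be as in Theorem 3.2, and let $0\le\kappa<1/L$. Then (2.2) has exactly one solution $u^*$. For every $u_0\in W$, the iterates $u_n=S(f,\Phi(u_{n-1}))$ satisfy*

$$|u_n-u^*|_{L^\infty}=O((\kappa L)^n),\qquad|u_n-u^*|_W=O((\kappa L)^{2n/p}).$$

*Proof.* The map $\mu\mapsto\nu+\kappa|I(f,\mu)|$ is a contraction of $[\nu,\infty)$ with constant $\kappa L$. Apply Theorem 3.2 and Proposition 3.1 to its iterates. ∎

## 4. Two cell constructions.

Let $0<h\le H\le d$, and put

$$\Sigma=(-h,h)\times(-H,H)^{l-2},\qquad Q=(0,d)\times\Sigma .$$

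The coordinates on $Q$ are $(t,n,\hat x)$, where $\hat x$ is absent if $l=2$. For small $\tau>0$, fix $\rho\in C_c^\infty(\Sigma)$, even in $n$, with $0\le\rho\le1$, $\rho=1$ on $(1-\tau)\Sigma$, and $|\nabla^k\rho|\le C(\tau h)^{-k}$ for $k=1,2$. Taylor's formula for the nonnegative function $1-\rho$ gives

$$|\nabla\rho|^2\le C(\tau h)^{-2}(1-\rho).\tag{4.1}$$

Put $w_0=\tau^3n\rho$, so that $|\nabla w_0|\le C\tau^2$. We distinguish two cases.

- **(D)** The bound is dilated, and $H\in[h,d]$ is arbitrary.
- **(G)** The bound is a general function, $H=d$, and $h/d$ is sufficiently small in terms of $\tau$.

In both cases, a change of the bound will produce a potential difference of order $\eta d$ between the ends of $Q$. The change has size $\eta$ in case (D), but only $\eta^2$ in case (G).

**LEMMA 4.1.** *Let $\tau$ be sufficiently small in terms of $l$ and $p$. In each case there are $w\in C^\infty(\bar Q)$ and $m\in C_c^\infty(Q)$ with the following properties.*

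(i) *$w=w_0$ near $t=0$ and $t=d$, $w=0$ near $[0,d]\times\partial\Sigma$, and $\int_Qw=0$. Moreover, $|\nabla w|\le1$, $0\le m\le2$, and $m(1-|\nabla w|)=0$. In case* (D), *$|\nabla^2w|+|\nabla m|\le C_\tau/h$.*

(ii) *On $Q_1=(0,d)\times\frac14\Sigma$ we have $|\nabla w|\ge\tau^3$, and $\int_{Q_1}|\nabla w|^{2-p}\le C|Q|$.*

*Furthermore, let $\eta>0$ be sufficiently small in terms of $l,p,\tau$. Then there are a Lipschitz function $z$, bounded functions $\varphi$ and $\tilde m\ge0$, and a bounded divergence-free field $j$ with compact support in $Q$ such that, with $v=w+z$, the following hold.*

(iii) *$|\nabla z|\le C\eta$, $z=0$ at $t=0$, and $z=\gamma$ at $t=d$, for a constant $\gamma\in[\eta d/10,\eta d]$.*

(iv) *$|\nabla v|\le\varphi$ and $\tilde m(\varphi-|\nabla v|)=0$. In case* (D), *$\varphi\equiv1+\eta$. In case* (G), *$|\varphi-1|\le C\eta^2$.*

(v) *The residual $R=a(\nabla w)+m\nabla w+j-a(\nabla v)-\tilde m\nabla v$ satisfies*

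$$|R|\le Cg(|\nabla v|+g)^{p-2}$$

*for a function $0\le g\le1$ with $\int_Qg^2\le C\tau\eta^2|Q|$.*

*Proof. Step 1: The profile in case* (D). Fix a smooth 1-periodic function $\theta$ with $0\le\theta\le1$, $\theta=0$ on $[0.35,0.65]$, and $\theta=1$ on $[0,0.3]\cup[0.7,1]$. Choose a smooth, odd, 1-periodic function $s$ that vanishes near the integers and has the following properties on $[0,1]$:

- $s'=1$ on $[0.4,0.6]$, and $\frac14\le s'\le1$ on $[0.3,0.7]$;
- $|s'|\le\frac12$ outside $(0.35,0.65)$;
- the set $\{|s'|<\frac14\}$ has measure at most $\tau^{3(p-2)}$.

To obtain $s'$, mollify a symmetric step function of mean zero. It equals $1$ on $[0.39,0.61]$, $\frac14$ on the rest of $[0.29,0.71]$, zero very near $0$ and $1$, and a constant close to $-27/58$ elsewhere.

Take $b\in[\tau^2h/2,\tau^2h]$ with $d/b\in\mathbb N$, and set

$$w=\rho\,\big(b\,s(t/b)+\tau^3n\,\theta(t/b)\big).$$

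If $t/b\in[0.35,0.65]+\mathbb Z$, then (4.1) gives $|\nabla w|^2\le\rho^2+C\tau^2(1-\rho)\le1$. Elsewhere $|\nabla w|\le\frac12+C\tau$.

On $Q_1$ we have $\partial_tw=s'+O(\tau)$ and $\partial_nw=\tau^3\theta$. Thus $|\nabla w|\ge\frac18$ on $Q_1$, except where $|s'|<\frac14$. At the exceptional points $\theta=1$, so $|\nabla w|\ge\tau^3$. This proves (ii).

Let $J=\{t\in(0,d):t/b\in[0.4,0.6]+\mathbb Z\}$. On $J\times(1-\tau)\Sigma$ we have $\nabla w=e_t$. Choose a smooth $m$ supported in this set, with $0\le m\le1$ and $|\nabla m|\le C_\tau/h$, such that $B=(J\times\Sigma)\setminus\{m=1\}$ has measure at most $C\tau|Q|$. Then (i) holds.

*Step 2: The perturbation in case* (D). Put $z=\eta|J\cap(0,t)|$, $j=0$, and $\varphi=1+\eta$. Then $\gamma=\eta d/5$, and $\nabla v=(1+\eta)e_t$ wherever $m>0$. Define

$$\tilde m=\frac{2-(1+\eta)^{p-1}}{1+\eta}\ \text{ on }\{m=1\},\qquad\tilde m=\frac m{1+\eta}\ \text{ elsewhere}.$$

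Then $R=0$ off $B$, and $R=a(\nabla w)-a(\nabla v)$ on $B$. Hence (iii)–(v) hold with $g=\eta1_B$.

*Step 3: The profile in case* (G). Mollify the function

$$\operatorname{sign}(n)\min\big\{|n|,\ (\operatorname{dist}((n,\hat x),\partial\Sigma)-\tau h/8)^+\big\}$$

at a sufficiently small scale. Since $h/H$ is small, this gives a function $N\in C_c^\infty(\Sigma)$ that is odd in $n$, satisfies $|\nabla N|\le1$, and equals $n$ on $\frac14\Sigma$. Moreover, $\nabla N=\pm e_n$ on an open set $\Sigma'$ with $|\Sigma\setminus\Sigma'|\le\tau|\Sigma|$.

Choose $\psi\in C_c^\infty(0,d)$ with $0\le\psi\le1$ and $|\psi'|^2\le C_\tau d^{-2}(1-\psi)$, such that $\psi=1$ on an open interval $J$ with $d-|J|\le\min(\tau,\tau^{3(p-2)})d$. Set

$$w=(1-\psi(t))w_0+\psi(t)N .$$

Then

$$|\nabla w|^2\le\big(1-\tfrac12(1-\psi)\big)^2+C_\tau(h/d)^2(1-\psi)\le1 .$$

On $Q_1$ we have $\partial_nw=(1-\psi)\tau^3+\psi$, which gives (ii).

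On $P=J\times\Sigma'$ we have $\nabla w=\varsigma e_n$ with a locally constant sign $\varsigma$. Choose $m,\chi\in C_c^\infty(P)$ with $0\le m\le2$, $0\le\chi\le1$, and $m=2$ on $\operatorname{supp}\chi$. We also require $\chi=1$ on an open set $P'$ with $|Q\setminus P'|\le C\tau|Q|$. Then (i) holds.

*Step 4: The perturbation in case* (G). We use thin layers inclined to $\nabla w$ at an angle of order $\eta$. That fine oscillations of an isotropic coefficient produce anisotropy is a familiar idea from homogenization; see [3] for the case of metrics.

Let $\Lambda(s)=\operatorname{dist}(s,\mathbb Z)$, and take $\lambda>0$ so small that $\lambda|\nabla\chi|\le\eta$. Put

$$\Psi=\lambda\chi\,\Lambda\Big(\frac{t+\eta w}\lambda\Big),\qquad j=-\partial_n\Psi\,e_t+\partial_t\Psi\,e_n,\qquad z=\frac\eta8|J\cap(0,t)|-\frac38\eta\varsigma\Psi .$$

On $P$ we have $\nabla\Psi=\chi\Lambda'(e_t+\eta\varsigma e_n)+O(\eta)$, and the error term vanishes on $P'$. This gives (iii) with $\gamma=\eta|J|/8$. It also gives $\partial_nz=O(\eta^2)$, so that $|\nabla v|=1+O(\eta^2)$ on $P$. Off $P$ we have $\nabla z\cdot\nabla w=0$, and hence $|\nabla v|^2\le1+\eta^2$.

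Off $P$, set $\varphi=\max(1,|\nabla v|)$ and $\tilde m=0$. On $P$, set

$$\varphi=|\nabla v|,\qquad\tilde m=m+\chi\varsigma\Lambda'\ge0 .$$

Then (iv) holds. On $P$,

$$a(\nabla w)+m\nabla w+j=(1+\tilde m)\varsigma e_n-\eta\chi\varsigma\Lambda'e_t+O(\eta),$$

again without the error term on $P'$. Also $a(\nabla v)=\nabla v+O(\eta^2)$ on $P$. Thus $R=O(\eta)$ on $P$.

On $P'$, the pair $(1+\tilde m,\partial_tz)$ equals $(4,-\eta/4)$ if $\varsigma\Lambda'=1$, and $(2,\eta/2)$ if $\varsigma\Lambda'=-1$. In both cases $(1+\tilde m)\partial_tz=-\eta\varsigma\Lambda'$, so $R=O(\eta^2)$ on $P'$. Off $P$ we have $R=a(\nabla w)-a(\nabla v)$. Hence (v) holds with $g=\eta^2$ on $P'$ and $g=\eta$ elsewhere, provided $\eta^2\le\tau$. ∎

## 5. Series connection of cells.

We work with loads whose solution for the bound $1$ is known explicitly.

**DEFINITION 5.1.** *A load is elementary if it has the form $f=-\operatorname{div}\sigma$ with $\sigma=a(\nabla u)+m\nabla u$, where*

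- *$u\in C^{1,1}(\bar\Omega)$ vanishes on $\partial\Omega$ and near the origin, $\int_\Omega u=0$, and $|\nabla u|\le1$;*
- *$m\ge0$ is Lipschitz continuous, and $m(1-|\nabla u|)=0$.*

Such a load belongs to $L^\infty(\Omega)$. For $v\in K(1)$ we have $(Au-f,v-u)=\int m(1-\nabla u\cdot\nabla v)\ge0$. Hence $S(f,1)=u$ and $I(f,1)=0$.

**LEMMA 5.2.** *Let $f$ be elementary, and suppose that $S(f,1)=0$ on $D=(0,r)^l$, where $r<1$. Arbitrarily close to $f$ in $L^\infty$ there is an elementary load $f_0$ such that $u_0=S(f_0,1)$ satisfies*

$$u_0=0\ \text{ in }D,\qquad\nabla u_0\ne0\ \text{ a.e. in }\Omega\setminus D.\tag{5.1}$$

*Proof.* Let $u=S(f,1)$ and $O=\{x\in\Omega\setminus\bar D:|\nabla u(x)|<\frac12\}$. Cover almost all of $O$ by disjoint closed balls contained in $O$. For each ball take a smooth function supported in it, with mean zero and with nonzero gradient a.e. in the ball. Let $\psi$ be their sum, with positive coefficients that make the series converge in $C^2$.

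For small $t$, the pair $(u+t\psi,m)$ defines an elementary load. It tends to $f$ in $L^\infty$ as $t\to0$, because $a\in C^1$. The sets $O\cap\{\nabla u+t\nabla\psi=0\}$ are pairwise disjoint up to null sets, so all but countably many of them are null. ∎

The next proposition shows that $M$ cells change the mean value by an amount of order $M\eta$.

**PROPOSITION 5.3.** *There are $\tau,\vartheta\in(0,1/100)$, depending only on $l$ and $p$, with the following property. Let $f_0$ be elementary and satisfy (5.1), and let $\delta>0$. Put*

$$d=\vartheta r,\qquad D_k=(kd,r-kd)^l,\qquad Y=D\setminus D_{10}.$$

*Then there are constants $M_0$ and $C_0$ such that the following holds in both cases* (D) *and* (G). *Let $M\ge M_0$ be odd, $0<h\le d/(10M)$, and $H\in[h,d]$, with $H=d$ in case* (G). *Define $\eta>0$ and $E_*$ by*

$$E_*:=\tau\eta^2Md|\Sigma|=|Y|(M\eta)^p.\tag{5.2}$$

*Then $M\eta\le M^{-2/(p-2)}$, and there are an elementary load $f$ and a bound $\varphi$ with*

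$$I(f,\varphi)\ge\tfrac1{20}\,d\,r^lM\eta,\qquad|f-f_0|_{W'}\le3r^{l/p'}.\tag{5.3}$$

*In case* (G), *$|\varphi-1|\le C\eta^2$. In case* (D), *$\varphi\equiv1+\eta$ and*

$$|f-f_0|_{L^q}\le\delta+C_0h^{-1}(M|\Sigma|)^{1/q}\qquad\text{for }1\le q<\infty.\tag{5.4}$$

*Proof.* The constants $C$ do not depend on $\tau$ or $\vartheta$, which are fixed in Step 5. Constants $C_0$ may depend on $l,p,\tau,\vartheta,f_0,r$, and $\delta$, but not on $M,h,H$. The symbol $o(\cdot)$ refers to $M\to\infty$, uniformly in $h$ and $H$. We take $M$ large without further mention.

*Step 1: The load.* Let

$$G=(0,d)\times(10d,r-10d)^{l-1},\qquad G^+=[0,2d)\times(9d,r-9d)^{l-1}.$$

Fix a smooth function that is supported in $G^+\cup D_9$, vanishes on $\partial\Omega$, has mean zero, and has $x_1$-derivative $1$ on $G\cup D_{10}$. Let $u_b$ be $\beta$ times this function. Here $\beta>0$ is so small that $|\nabla u_b|\le\tau^3/2$ and $|\operatorname{div}a(\nabla u_b)|\le\delta$.

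In the plane $x_3=\dots=x_l=r/2$, consider the segments

$$4d\le x_1\le5d,\qquad x_2=r/2+id/M,\qquad i=0,\dots,M-1 .$$

Traverse them alternately to the right and to the left, and join consecutive ones by semicircles. Prolong the first segment backward to $x_1=0$ and the last one forward to $x_1=12d$. Let $T$ be the tube with cross section $\Sigma$ around this curve. We use arclength $t$, signed distance $n$, and $\hat x=(x_3-r/2,\dots,x_l-r/2)$ as coordinates on $T$. The Jacobian lies in $[\frac45,\frac65]$.

The tube contains $M$ copies of $Q$, which we call the cells. They lie in $Y$, so $Md|\Sigma|\le|Y|$. Thus (5.2) gives $(M\eta)^{p-2}\le M^{-2}$.

Let $u_T$ equal $w$ in each cell, $w_0$ in the rest of $T$, and zero outside $T$. Cut it off at the two ends of $T$ by fixed smooth functions of $x_1/d$, which vary only in $0<x_1<d$ and in $11d<x_1<12d$. Then $u_T\in C^{1,1}$. Its mean is zero: the straight parts contribute nothing, and the equally many left and right turns cancel.

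Let $m_0$ and $\sigma_0$ belong to $f_0$. Put $u=u_0+u_b+u_T$, and let $m$ be the sum of $m_0$ and the multipliers of the cells. The cells do not meet $\operatorname{supp}u_b$, and $|\nabla u|\le\frac12$ in the rest of $D$. Hence $(u,m)$ defines an elementary load $f=-\operatorname{div}\sigma$.

Outside $D$ we have $\sigma=\sigma_0$. In $D$ we have $\sigma_0=0$ and $|\sigma|\le3$. This gives the second inequality in (5.3). In case (D), $|f|\le C_0/h$ on $T$ and $|f|\le\delta$ on $D\setminus T$, which gives (5.4).

We record two nondegeneracy properties. First,

$$\partial_1u=\beta+O(h/d)\ge\beta/2\qquad\text{on }G\cup D_{10}.\tag{5.5}$$

Second, let $T_1\subset T$ be the tube with cross section $\frac14\Sigma$. By Lemma 4.1(ii), the choice of $\beta$, and (5.5), we have $|\nabla u|\ge\frac12\min(\tau^3,\beta)$ on $T_1$. The part of the curve outside the cells has length at most $Cd$. Therefore

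$$\int_{T_1}|\nabla u|^{2-p}\le CMd|\Sigma|+C_0|\Sigma|\le CMd|\Sigma|.\tag{5.6}$$

*Step 2: An approximate solution.* Let $\mu=1+\eta$ in case (D) and $\mu=1$ in case (G). Let $\varphi$ be given by Lemma 4.1 in the cells, and put $\varphi=\mu$ elsewhere. Set

$$U=S(f,\varphi),\qquad U_0=S(f_0,\mu).$$

By Theorem 3.2, $|U_0-u_0|\le C_0\eta$. By Proposition 3.1 and Lemma A.1, $|\nabla U_0-\nabla u_0|_{L^\infty}=o(1)$. In particular, the constraint on $U_0$ is inactive in $D$, and $U_0$ is $p$-harmonic there. Since $U_0=0$ on $\partial\Omega$, Caccioppoli's inequality gives

$$\int_{D'}|\nabla U_0|^p\le C_0\eta^p,\qquad D':=(0,r-d)^l.\tag{5.7}$$

We next define $z$ on $\Omega$. In the $i$th cell, let it be $i\gamma$ plus the function $z$ of Lemma 4.1. Extend it continuously by constants to the rest of $T$. Put $z=M\gamma$ on $D_9$ and $z=0$ outside $D_2$.

The function defined so far is bounded by $CM\eta d$ and has Lipschitz constant at most $CM\eta$. To see this, note that two points of $T$ at distance less than $d/(2M)$ are joined in $T$ by a path of comparable length, and that $|\nabla z|\le C\eta$ on $T$. For more distant points of $T$, use

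$$|z-M\gamma(x_2-r/2)/d|\le C\eta d\qquad\text{on }T .$$

Any other two points at which the values differ are at least $d$ apart. Extend $z$ to $\Omega$ with the same bound and the same Lipschitz constant.

Let $\zeta$ be a fixed smooth cutoff with $\zeta=0$ on $(0,r-2d)^l$ and $\zeta=1$ on $\Omega\setminus D'$. Put

$$v=u+\zeta(U_0-u_0)+z,\qquad y=U-v .$$

Outside $D'$ we have $v=U_0$. In each cell, $v$ is the function of Lemma 4.1 up to a constant. In the rest of $D'$ we have $|\nabla v|\le\frac12+o(1)$. Thus $v\in K(\varphi)$.

*Step 3: The energy of the error.* We claim that

$$E:=\int_\Omega(|\nabla v|+|\nabla y|)^{p-2}|\nabla y|^2\le CE_*.\tag{5.8}$$

For small $s>0$, the function $U_0+sy$ belongs to $K(\mu)$. Indeed, outside $D'$ it is a convex combination of $U_0$ and $U$, while in $D'$ we have $|\nabla U_0|\le\frac12$ and $\nabla y$ is bounded. The VIs for $U$ and $U_0$ therefore give

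$$\int_\Omega(a(\nabla U)-\sigma)\cdot\nabla y\le0\le\int_\Omega(a(\nabla U_0)-\sigma_0)\cdot\nabla y.\tag{5.9}$$

Extend $j$ and $\tilde m$ by zero outside the cells, and put $R=\sigma+j-a(\nabla v)-\tilde m\nabla v$ in $D'$. We have $\int j\cdot\nabla y=0$. Moreover, $\tilde m\nabla v\cdot\nabla y\le0$, because $|\nabla U|\le\varphi=|\nabla v|$ wherever $\tilde m>0$. Since $\sigma=\sigma_0$ and $v=U_0$ outside $D'$, subtraction in (5.9) yields

$$cE\le\int_\Omega(a(\nabla U)-a(\nabla v))\cdot\nabla y\le\int_{D'}\big(|R|+|\nabla U_0|^{p-1}\big)|\nabla y|.\tag{5.10}$$

In the cells we use Lemma 4.1(v) and the inequality

$$g(|\nabla v|+g)^{p-2}|\nabla y|\le\iota(|\nabla v|+|\nabla y|)^{p-2}|\nabla y|^2+C\iota^{-1}g^2,\qquad0<\iota<1 .$$

It follows by distinguishing the cases $g\le\iota|\nabla y|$ and $g>\iota|\nabla y|$.

In the part of $T\cup G^+\cup D_9$ outside the cells, $\nabla v=\nabla u$, and so $R=0$. The remaining part of $D'$ lies in $Y$. There $\nabla u=0$ and $|R|=|\nabla v|^{p-1}$. By (5.7), the integral of $|\nabla v|^p$ over this part is at most $C|Y|(M\eta)^p+C_0\eta^p$.

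We apply Young's inequality to this part and to the term containing $U_0$, and absorb the terms containing $\nabla y$ into $E$. The result is

$$E\le C\tau\eta^2Md|\Sigma|+C|Y|(M\eta)^p+C_0\eta^p .$$

By (5.2), this proves (5.8). Note also that $E_*^{1/2}=O((M\eta)^{p/2})=o(M\eta)$, because $p>2$.

*Step 4: The mean of the error.* We treat $D_{10}$, $\Omega\setminus D$, and $Y$ in turn.

On $T_1$ we have $|\nabla v-\nabla u|\le C\eta$, so $|\nabla v|\ge|\nabla u|/2$. The tube starts on $\partial\Omega$, where $y=0$. Integrate along the curves on which $(n,\hat x)$ is constant. For $T_*=T_1\cap D_{10}$, estimates (5.6) and (5.8) give

$$\frac1{|T_*|}\int_{T_*}|y|\le\frac C{|\Sigma|}\int_{T_1}|\nabla y|\le\frac C{|\Sigma|}(Md|\Sigma|)^{1/2}E_*^{1/2}=C\sqrt\tau\,M\eta d .$$

Let $\bar y$ be the mean of $y$ over $D_{10}$. There $\nabla v=\nabla u$, so (5.5) and Poincaré's inequality give $|y-\bar y|_{L^2(D_{10})}\le C_0E_*^{1/2}$. Hence $\bar y$ differs from the mean of $y$ over $T_*$ by at most

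$$C_0(E_*/|T_*|)^{1/2}\le C_0\sqrt M\,\eta=o(M\eta).$$

It follows that

$$\int_{D_{10}}|y|\le C\sqrt\tau\,d\,r^lM\eta+o(M\eta).\tag{5.11}$$

Next fix $s>0$. On $\{|\nabla u_0|>s\}$ we have $|\nabla v|=|\nabla U_0|\ge s/2$ for large $M$. Since $\int|\nabla y|^p\le CE_*$,

$$\int_{\Omega\setminus D}|\nabla y|\le C_sE_*^{1/2}+C\,\big|\{|\nabla u_0|\le s\}\setminus D\big|^{1/p'}M\eta .$$

By (5.1), the measure on the right tends to zero with $s$. A ray in a positive coordinate direction that starts outside $D$ stays outside $D$. Consequently,

$$\int_{\Omega\setminus D}|y|\le\int_{\Omega\setminus D}|\nabla y|=o(M\eta).\tag{5.12}$$

Finally, $Y$ is a union of $2l$ slabs of thickness $10d$, and $|Y|\le C\vartheta r^l$. From each slab, integrate in the outward normal direction up to $\partial\Omega$. These segments avoid $D_{10}$, so

$$\int_Y|y|\le Cd\int_{\Omega\setminus D_{10}}|\nabla y|\le Cd|Y|^{1/p'}E_*^{1/p}+o(M\eta)\le C\vartheta\,d\,r^lM\eta+o(M\eta).\tag{5.13}$$

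*Step 5: Conclusion.* We have $\int u=0$ and $|U_0-u_0|=o(M\eta)$. Also,

$$\int_\Omega z\ge M\gamma|D_{10}|-CM\eta d|Y|\ge\big(\tfrac1{10}-C\vartheta\big)d\,r^lM\eta .$$

Together with (5.11)–(5.13), this gives

$$I(f,\varphi)=\int_\Omega(v+y)\ge\big(\tfrac1{10}-C\vartheta-C\sqrt\tau-o(1)\big)d\,r^lM\eta .$$

Fix $\tau$ and $\vartheta$ with $C\vartheta+C\sqrt\tau\le1/40$, and then take $M_0$ large. ∎

## 6. Optimality and nonuniqueness.

The loads of Proposition 5.3 depend on the size of the perturbation. A Baire category argument produces a single load that works along a whole sequence of perturbations.

**THEOREM 6.1.** *Let $p>2$ and $\Omega=(0,1)^l$.*

(a) *Let $l\ge2$, and let $\omega:(0,1)\to(0,\infty)$ satisfy $\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$. There are loads $f\in W'$ of arbitrarily small norm such that $I(f,1)=0$,*

$$\limsup_{\varepsilon\downarrow0}\ \sup_{|\varphi-1|_{L^\infty}\le\varepsilon}\frac{I(f,\varphi)}{\varepsilon^{1/p}\omega(\varepsilon)}=+\infty,\tag{6.1}$$

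*and, for both choices of sign,*

$$\limsup_{\varepsilon\downarrow0}\frac{\pm I(f,1+\varepsilon)}{\varepsilon^{2/p}\omega(\varepsilon)}=+\infty.\tag{6.2}$$

(b) *Let $l\ge3$ and $1\le q<l-1$. There are loads $f$ of arbitrarily small norm in $W'\cap L^q(\Omega)$ such that $I(f,1)=0$ and, for both choices of sign,*

$$\limsup_{\varepsilon\downarrow0}\frac{\pm I(f,1+\varepsilon)}\varepsilon=+\infty.\tag{6.3}$$

*Proof.* Let $\mathcal F$ be the closure of the elementary loads in $W'$ for part (a), and in $W'\cap L^q$ for part (b). It is a complete metric space, it contains $0$, and $\mathcal F=-\mathcal F$. By continuity, $I(f,1)=0$ on $\mathcal F$.

*Step 1: Proof of* (a). For $k\in\mathbb N$, define two subsets of $\mathcal F$:

- $O_k$ consists of the $f$ with $I(f,1+\varepsilon)>k\varepsilon^{2/p}\omega(\varepsilon)$ for some $\varepsilon\in(0,1/k)$;
- $O_k'$ consists of the $f$ with $I(f,\varphi)>k\varepsilon^{1/p}\omega(\varepsilon)$ for some $\varepsilon\in(0,1/k)$ and some $\varphi$ with $|\varphi-1|\le\varepsilon$.

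Both sets are open. To see that they are dense, start from an elementary load. Choose $r$ small, and approximate the load by $f_0$ as in Lemma 5.2. Apply Proposition 5.3 with $h=d/(10M)$ and $H=d$.

Now $M|\Sigma|$ does not depend on $M$. Hence (5.2) and (5.3) give

$$I(f,\varphi)\ge c_0\eta^{2/p},\qquad|f-f_0|_{W'}\le3r^{l/p'},\tag{6.4}$$

where $c_0>0$ is independent of $M$, and $\eta\to0$ as $M\to\infty$. For large $M$, case (D) gives $f\in O_k$ with $\varepsilon=\eta$. Case (G) gives $f\in O_k'$ with $\varepsilon=C\eta^2$.

By Baire's theorem, $\bigcap_k(O_k\cap(-O_k)\cap O_k')$ is dense in $\mathcal F$. Since $I$ is odd in $f$, its elements satisfy (6.1) and (6.2).

*Step 2: Proof of* (b). Let $O_k$ now consist of the $f\in\mathcal F$ with $I(f,1+\varepsilon)>k\varepsilon$ for some $\varepsilon\in(0,1/k)$. Choose $r$ and $f_0$ as before, take $\delta$ small, and use case (D) with $H=h$.

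Fix an odd $M\ge M_0$ such that $d\,r^lM>20k$ and $M^{-2/(p-2)}<1/k$. Then $f\in O_k$ for every admissible $h$. By (5.4),

$$|f-f_0|_{L^q}\le\delta+C_0(Mh^{l-1-q})^{1/q},$$

and the last term tends to zero with $h$. Thus $O_k$ is open and dense, and Baire's theorem applies as before. ∎

*Remark.* Since $|\int_\Omega v|\le|v|_{L^1}\le|v|_W$, the lower bounds hold in $W$ and in every Lebesgue norm. If the load may vary in a bounded subset of $W'$, as it may in [5, Lemma 4.1], then (6.4) attains the orders $\varepsilon^{1/p}$ and $\varepsilon^{2/p}$ along a sequence without the factor $\omega$.

**COROLLARY 6.2.** *Let $p>2$, $l\ge2$, and $\Omega=(0,1)^l$. There are loads $f\in W'$ of arbitrarily small norm with the following property. For every $\kappa>0$, problem (2.2) with*

$$\Phi(u)=1+\kappa\Big|\int_\Omega u\,\mathrm dx\Big|$$

*has infinitely many solutions, which accumulate in $W$ at the solution $u^*=S(f,1)$. Moreover, $u\mapsto S(f,\Phi(u))$ is not Lipschitz continuous on any neighborhood of $u^*$. If $l\ge3$ and $1\le q<l-1$, then $f$ can also be taken arbitrarily small in $L^q(\Omega)$.*

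*Proof.* Take $f$ from Theorem 6.1(b), or from Theorem 6.1(a) with $\omega(\varepsilon)=\varepsilon^{1-2/p}$. In either case (6.3) holds. Since $I(f,1)=0$, the function $u^*$ solves (2.2).

By (6.3), the continuous function $F(\varepsilon)=\kappa|I(f,1+\varepsilon)|-\varepsilon$ is positive at points arbitrarily close to $0$. Also by (6.3), $I(f,1+\varepsilon)$ has positive zeros arbitrarily close to $0$, and $F$ is negative at these. Hence $F$ has distinct zeros $\varepsilon_k\downarrow0$.

The functions $u_k=S(f,1+\varepsilon_k)$ satisfy $\Phi(u_k)=1+\varepsilon_k$. They are therefore distinct solutions, and $u_k\to u^*$ in $W$.

Finally, let $\psi\in W$ have integral $1/\kappa$. Then $\Phi(u^*+\varepsilon\psi)=1+\varepsilon$, so (6.3) excludes a Lipschitz estimate near $u^*$. ∎

*Remark.* The $p$-Laplacian is uniformly monotone with exponent $p$. The corresponding class of loads in [5, Theorem B.1] is $L^{p'}(\Omega)$, and $p'<2\le l-1$ when $l\ge3$. The example thus meets all hypotheses of that theorem except the requirement that the monotonicity exponent be at most two.

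## 7. Discussion and open problems.

The load in [5, Example 3] is smooth, and Corollary 3.3 shows that such loads give linear convergence at small coupling. Since $L$ is not explicit, we do not claim that the value of $\kappa$ used there is covered. Corollary 6.2 shows that some additional hypothesis on the load is needed: for general loads, neither a small norm nor a small coupling yields even local uniqueness.

For constant bounds, Lipschitz continuity of the mean value holds for all loads in $L^q$ if $q>l$, and fails for some if $1\le q<l-1$. We have not decided the range $l-1\le q\le l$. In particular, our planar counterexamples have loads in $W'$, and we do not assert that they are integrable.

## Appendix A. Regularity for constant bounds.

We use the following known interior estimate; see [8] and, for the sharp exponent, [1]. Suppose that $u\in W^{1,p}(B_2)$ solves $-\operatorname{div}a(\nabla u)=g$ with $g\in L^q(B_2)$ and $q>l$. Then $u\in C^{1,\alpha}(\bar B_1)$ for some $\alpha=\alpha(l,p,q)>0$. Its norm there is bounded in terms of $l,p,q$, $|g|_{L^q}$, and $|u|_{W^{1,p}}$.

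The reduction to this estimate is the resolvent argument of Brezis and Stampacchia [4].

**LEMMA A.1.** *Let $f\in L^q(\Omega)$ with $q>l$. Then $S(f,\mu)$ is bounded in $C^{1,\alpha}(\bar\Omega)$, uniformly in the constant $\mu>0$, in terms of $l,p,q$, and an upper bound for $|f|_{L^q}$.*

*Proof.* Extend $u=S(f,\mu)$ by odd reflections to a $\mu$-Lipschitz function on $\mathbb T=\mathbb R^l/2\mathbb Z^l$. For $t>0$, let $w_t$ be the unique minimizer in $W^{1,p}(\mathbb T)$ of

$$\frac1p\int_{\mathbb T}|\nabla w|^p+\frac t{q'}\int_{\mathbb T}\Big|\frac{u-w}t\Big|^{q'}.$$

By uniqueness, $w_t$ is odd in each variable, so it vanishes on $\partial\Omega$. It satisfies

$$Aw_t=g_t,\qquad u-w_t=t|g_t|^{q-2}g_t .$$

For $\xi\in\mathbb R^l$, the function $\tilde w=w_t(\cdot+\xi)-\mu|\xi|$ solves the same equation with $u$ replaced by $u(\cdot+\xi)-\mu|\xi|\le u$. Testing the difference of the two equations with $(\tilde w-w_t)^+$ gives $\tilde w\le w_t$. Hence $w_t\in K(\mu)$.

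Monotonicity and (2.1) now give $\int_\Omega(g_t-f)(u-w_t)\le0$, and therefore $|g_t|_{L^q(\Omega)}\le|f|_{L^q(\Omega)}$. It follows that $w_t\to u$ in $L^{q'}$ and weakly in $W^{1,p}$ as $t\to0$. Then $(Aw_t-Au,w_t-u)\to0$, so the convergence in $W^{1,p}$ is strong.

Consequently $Au\in L^q(\mathbb T)$, with norm at most $2^{l/q}|f|_{L^q(\Omega)}$. Since also $|u|_W\le|f|_{W'}^{1/(p-1)}$, the interior estimate applied to the periodic extension proves the claim. ∎
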